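# Neighbourhood Components Analysis and the Lattice Kissing Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

When feature vectors repeat, the log-likelihood version of Neighbourhood Components Analysis (NCA) pushes distinct states far apart. We ask what shape the learned metric takes as it diverges. In our model, the states fill a growing integer box, and the number of repeats per state grows faster than the logarithm of the number of states. The class probabilities are bounded away from zero and consist of a continuous trend plus i.i.d. state effects satisfying a bounded-density condition. Under a loose bound on the trace of the metric, we prove in every dimension $d\ge2$ that a global maximiser asymptotically embeds the states in a lattice whose kissing number is maximal among lattices. In dimensions 2, 3, 4, 8 and 24, no trace bound is needed if the trend and the state frequencies are constant. The limits there are the hexagonal, face-centred cubic, $D_4$, $E_8$ and Leech lattices. In both cases we determine the learned matrix to within an additive $o(1)$, up to the choice of optimal lattice and basis. Its squared error in predicting a state from the others exceeds that of Stochastic NCA by the limiting factor $1+1/\tau_d$, where $\tau_d$ is the lattice kissing number.

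**Keywords:** distance metric learning, repeated data, cross-validation, kissing number, perfect quadratic forms

## 1 Introduction

A discrete-event simulation visits the same integer-valued states many times, and the outcome that follows each visit is random. Laidler, Morgan, Nelson and Pavlidis studied metric learning for such data. They observed that the log-likelihood of Neighbourhood Components Analysis (NCA, Goldberger et al. 2005) has an asymptotically optimal solution in which all distinct states are infinitely far apart. Their Stochastic NCA (SNCA) avoids this by forbidding a state from acting as its own neighbour. They prove convergence of SNCA on a fixed state space, assuming that its maximisers stay in a compact set.

Divergence alone does not tell us what NCA has learned, since nearest neighbours are unchanged when a metric is rescaled. We therefore ask: *as the NCA solution diverges, what shape does it take?*

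We answer this for a random-effects model on a large integer grid. At the optimum, a typical state borrows a bounded number of observations from the other states, and it benefits from spreading them over as many states as possible. On the relevant scale, the Gaussian kernel gives appreciable weight only to states that are almost exactly tied for nearest. NCA is thus led to maximise the number of tied nearest neighbours, which is the kissing number problem.

Theorem 1 proves this under a trace bound in every dimension. It also proves it without any bound in dimensions 2, 3, 4, 8 and 24, when the trend and the state frequencies are constant. The main difficulty is that the maximisers leave every compact set. The objective must be controlled over all positive semidefinite matrices, including singular ones and ones that bring opposite corners of the grid together.

Section 2 reviews related work. Section 3 sets out the model and the results, Section 4 works through an example, and Section 5 concludes. The proofs are in the appendices.

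## 2 Related Work

### 2.1 Cross-Validated Kernels and Learned Geometry

Maximising the NCA log-likelihood amounts to choosing a bandwidth matrix by likelihood cross-validation. Cross-validated smoothing of discrete data was studied by Hall (1981) and, for regression, by Ouyang et al. (2009). The latter obtain smoothing parameters of order at most $1/n$ when all regressors are relevant. The logarithmic scale in Theorem 1 is the counterpart of that rate. These analyses use product kernels on a fixed state space, and so do not address the shape of a full matrix.

For continuous features, Conn and Li (2019) show that a cross-validated bandwidth matrix adapts its convergence rate to low-dimensional structure. Our setting behaves differently, since repeats and state effects force the learned matrix to have full rank.

Symmetric configurations are known to optimise other softmax objectives. Graf et al. (2021), for example, obtain a regular simplex of classes from the supervised contrastive loss. Lattices have also been built into learned representations by design (Lastras 2020). We know of no earlier result identifying the limiting shape of NCA on repeated data, or connecting it to kissing numbers.

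Our uniform law of large numbers adapts the cone argument of Stone (1977) and uses the bounded differences inequality of McDiarmid (1989).

### 2.2 Kissing Numbers

Write $Q[v]=v^\top Qv$. The *minimum* of a positive definite $Q$ is the least value of $Q[v]$ over $v\in\mathbb Z^d\setminus\{0\}$, and the vectors attaining it are *minimal*. The *lattice kissing number* $\tau_d$ is the greatest possible number of minimal vectors. We use three classical facts.

**(K1)** A form is *perfect* if the matrices $vv^\top$, with $v$ minimal, span the symmetric matrices. The minimal vectors of any form are among those of some perfect form, and there are finitely many perfect forms up to scaling and $GL_d(\mathbb Z)$ (Voronoi 1908, Martinet 2003). Hence the forms with minimum 1 and $\tau_d$ minimal vectors are perfect. We fix a finite set $\mathcal Q_d$ of representatives for them.

**(K2)** For $d=2,3,4,8,24$, every set of unit vectors with pairwise inner products at most $1/2$ has at most $\tau_d$ elements. The values are $6,12,24,240$ and $196560$ (Schütte and van der Waerden 1953, Musin 2008, Levenshtein 1979, Odlyzko and Sloane 1979). The optimal lattices are unique up to similarity: $A_2$ (hexagonal), $A_3$ (face-centred cubic), $D_4$, $E_8$ and the Leech lattice (Conway and Sloane 1999, Martinet 2003).

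**(K3)** By Mahler's compactness theorem, a sequence of lattices of fixed rank, with minima bounded away from zero and bounded covolumes, has a subsequence with bases whose Gram matrices converge to a positive definite limit (Cassels 1959).

## 3 Methodology

Let $\mathcal X=\{b_1,\dots,b_m\}$ be the states and $\mathcal Y$ a fixed finite set of classes. Among $n$ observations, let $c_l^y$ count the pair $(b_l,y)$. Put $c_l=\sum_yc_l^y$ and $\hat\pi_l=(c_l^y/c_l)_y$.

A transformation $A$ enters only through $M=A^\top A$, which lies in the positive semidefinite cone $\mathbb S^d_+$. Set $K_{lh}=\exp(-M[b_l-b_h])$ for $h\ne l$, set $K_{ll}=0$, and define

$$\alpha_l=\sum_hc_hK_{lh},\qquad \hat p_l=\frac1{\alpha_l}\sum_hc_hK_{lh}\hat\pi_h .$$

Thus $\hat p_l$ predicts the class distribution at $b_l$ from the other states. By equations (2) and (3) of Laidler et al., the NCA and SNCA objectives are

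$$F(M)=\sum_{l,y}c_l^y\log\frac{c_l^y-1+\alpha_l\hat p_l^y}{c_l-1+\alpha_l},\qquad F_S(M)=\sum_{l,y}c_l^y\log\hat p_l^y .$$

Requiring orthogonal rows in $A$, as they do, places no restriction on $M$. We write $F_\infty$ for the value of $F$ when every $\alpha_l$ is zero, which corresponds to infinitely separated states.

### 3.1 A Probabilistic Framework

Fix $d\ge2$ and let $N\to\infty$. We make three assumptions.

**(A1)** The state space is $\mathcal X=\{1,\dots,N\}^d$, so $m=N^d$. State $b_l$ has probability proportional to $\varphi(b_l/N)$, where $\varphi$ is a fixed, continuous, positive probability density on $[0,1]^d$.

**(A2)** The class distribution at $b_l$ is $\pi_l=\mu(b_l/N)+\xi_l$. The trend $\mu$ is a fixed continuous map from $[0,1]^d$ to the probability simplex. The state effects $\xi_l$ are independent copies of a fixed mean-zero vector $\xi$ whose coordinates sum to zero. Some coordinate of $\xi$ has a bounded density. For some $\delta>0$, almost surely $\mu^y(x)+\xi^y\ge\delta$ for all $x$ and $y$.

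**(A3)** Given the state effects, the $n$ observations are i.i.d. The mean number of repeats, $r=n/m$, satisfies $r/\log N\to\infty$.

No upper bound is placed on $r$. With $\pi=\mu(x)+\xi$, define the continuous functions

$$\theta_0(x)=\mathbb E\sum_y\frac{\mu^y(x)}{\pi^y}-1,\qquad \theta_1(x)=\varphi(x)\,\mathbb E\sum_y\frac{(\xi^y)^2}{\pi^y},\qquad \theta_2(x)=\varphi(x)\,\mathbb E\sum_y\frac{\operatorname{Var}\xi^y}{\pi^y}.$$

Their integrals over $[0,1]^d$ are positive, and we denote them by $\theta_0,\theta_1,\theta_2$. Finally, put

$$\tau=\tau_d,\qquad \sigma^2=\mathbb E|\xi|^2,\qquad w=\frac{\theta_0}{\tau\theta_1+\theta_2},\qquad \Phi(k)=\frac{\theta_0^2}{2(\theta_1+\theta_2/k)} .$$

The quantity $\Phi(k)$ will be the best normalised gain over $F_\infty$ available to a lattice with $k$ nearest neighbours. It is strictly increasing in $k$.

### 3.2 Convergence of Optimal Solutions

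**Theorem 1** *Assume (A1)–(A3), and let the search space $\mathcal M$ be given by one of the following cases:*

*(i) $\mathcal M=\{M\in\mathbb S_+^d:\operatorname{tr}M\le N^{2/d}\log r\}$;*

*(ii) $\mathcal M=\mathbb S^d_+$, where $d\in\{2,3,4,8,24\}$ and both $\mu$ and $\varphi$ are constant.*

*There is a sequence $\epsilon_N\to0$ for which the following holds with probability tending to one. The function $F$ attains its maximum on $\mathcal M$, and every maximiser $\hat M$ satisfies*

$$\big\|U^\top\hat MU-\log(r/w)\,Q\big\|\le\epsilon_N\quad\text{for some }U\in GL_d(\mathbb Z),\ Q\in\mathcal Q_d, \tag{1}$$

$$\Big|\frac rm\big(F(\hat M)-F_\infty\big)-\Phi(\tau_d)\Big|\le\epsilon_N. \tag{2}$$

The matrix $U$ only changes the basis of the embedded lattice $\hat M^{1/2}\mathbb Z^d$. Statement (1) therefore gives both the shape and the size of that lattice. The trace bound in case (i) is loose, since $\log(r/w)Q$ has trace $O(\log r)$.

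Two consequences follow. First, every diagonal entry of $\hat M$ is at least $\log(r/w)-o(1)$. NCA discards no coordinate, even if the trend depends on only one of them and the fixed variance $\sigma^2$ is very small.

Second, the exact shape already appears on a finite grid. Because the theorem covers every sequence satisfying (A3), for each $\epsilon>0$ there are $N_0$ and $B$ with the following property. Whenever $N\ge N_0$ and $n\ge Bm\log m$, statement (1) holds with error $\epsilon$ and probability at least $1-\epsilon$. For such a fixed $N$, on that event,
$$U^\top\hat MU/\log n=Q+O(1/\log n).$$

### 3.3 Relationship to SNCA

We compare the methods by how well their metrics predict each state from the others:

$$\operatorname{Err}(M)=\frac1m\sum_l|\hat p_l-\pi_l|^2 .$$

**Theorem 2** *In either case of Theorem 1, let $\hat M$ maximise $F$ on $\mathcal M$, and let $\tilde M\in\mathcal M$ satisfy $F_S(\tilde M)\ge\sup_{\mathcal M}F_S-o(n)$. Then, in probability,*

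$$\inf_{\mathcal M}\operatorname{Err}\to\sigma^2,\qquad \operatorname{Err}(\tilde M)\to\sigma^2,\qquad \operatorname{Err}(\hat M)\to\Big(1+\frac1{\tau_d}\Big)\sigma^2 .$$

In this model SNCA is asymptotically optimal for this error, while the excess error of NCA persists however quickly the number of repeats grows.

## 4 A Worked Example

### 4.1 Two Classes Without a Trend

Let the states be equally likely, and let the probability of the first class be uniform on $[1/4,3/4]$, independently across states. Then
$$\theta_0=2\log3-1,\qquad \theta_1=\log3-1,\qquad \theta_2=(\log3)/12.$$
Case (ii) gives the following limits for unconstrained NCA.

| $d$ | Learned lattice | $\tau_d$ | $w$ | NCA error / SNCA error |
|---|---|---|---|---|
| 2 | hexagonal | 6 | 1.752 | 7/6 |
| 3 | face-centred cubic | 12 | 0.939 | 13/12 |
| 4 | $D_4$ | 24 | 0.487 | 25/24 |
| 8 | $E_8$ | 240 | 0.050 | 241/240 |

For $d=2$, in a suitable integer basis,

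$$\hat M=(\log r-0.56\ldots)\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}+o(1).$$

The model has all the symmetries of the square, and a state's position carries no information about its class distribution. NCA nevertheless shears the grid into a hexagonal lattice.

### 4.2 Discussion

The example shows that the geometry of an NCA embedding can come from the objective alone, so its entries should be interpreted with care on repeated data.

The results have several limits. They are asymptotic and concern global maximisers of the log-likelihood objective. They do not identify the basis $U$, which may depend on the data and on the trend. Theorem 2 uses each metric at its learned scale, and does not cover a subsequent tuning of $k$ in nearest neighbour classification. Outside case (ii), we do not determine when the trace bound can be removed.

## 5 Conclusion

In the random-effects model of Section 3.1, and in either case of Theorem 1, NCA has a finite maximiser with high probability. Its scale is the logarithm of the number of repeats, and its limiting shape solves the lattice kissing number problem. The same number measures its loss in predictive accuracy relative to SNCA.

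## References

Cassels, J. W. S. (1959). *An Introduction to the Geometry of Numbers.* Springer.

Conn, D. and Li, G. (2019). An oracle property of the Nadaraya–Watson kernel estimator for high-dimensional nonparametric regression. *Scandinavian Journal of Statistics*, 46(3):735–764.

Conway, J. H. and Sloane, N. J. A. (1999). *Sphere Packings, Lattices and Groups*, 3rd edition. Springer.

Goldberger, J., Roweis, S. T., Hinton, G. E., and Salakhutdinov, R. R. (2005). Neighbourhood components analysis. In *Advances in Neural Information Processing Systems*, pages 513–520.

Graf, F., Hofer, C. D., Niethammer, M., and Kwitt, R. (2021). Dissecting supervised contrastive learning. arXiv:2102.08817.

Hall, P. (1981). On nonparametric multivariate binary discrimination. *Biometrika*, 68:287–294.

Laidler, G., Morgan, L. E., Nelson, B. L., and Pavlidis, N. G. *Stochastic Neighbourhood Components Analysis.*

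Lastras, L. A. (2020). Lattice representation learning. arXiv:2006.13833.

Levenshtein, V. I. (1979). On bounds for packings in $n$-dimensional Euclidean space. *Soviet Mathematics Doklady*, 20:417–421.

Martinet, J. (2003). *Perfect Lattices in Euclidean Spaces.* Springer.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188.

Musin, O. R. (2008). The kissing number in four dimensions. *Annals of Mathematics*, 168:1–32.

Odlyzko, A. M. and Sloane, N. J. A. (1979). New bounds on the number of unit spheres that can touch a unit sphere in $n$ dimensions. *Journal of Combinatorial Theory A*, 26:210–214.

Ouyang, D., Li, Q., and Racine, J. S. (2009). Nonparametric estimation of regression functions with discrete regressors. *Econometric Theory*, 25(1):1–42.

Schütte, K. and van der Waerden, B. L. (1953). Das Problem der dreizehn Kugeln. *Mathematische Annalen*, 125:325–334.

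Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, 5:595–620.

Voronoi, G. (1908). Sur quelques propriétés des formes quadratiques positives parfaites. *Journal für die reine und angewandte Mathematik*, 133:97–178.

## Appendix A.1. Preliminaries

The positive constants $C$ and $c$ may change from line to line. They depend on $d$, $\varphi$, $\mu$ and the law of $\xi$, but not on $N$, $n$, $M$ or the threshold $T$ used below. Terms $o(\cdot)$ may depend on a fixed $T$. All assertions are for sufficiently large $N$.

Write $z_l=M^{1/2}b_l$, $x_l=b_l/N$, $\varphi_l=\varphi(x_l)$ and $\mu_l=\mu(x_l)$. Define

$$\kappa_l=\sum_h\frac{\varphi_h}{\varphi_l}K_{lh},\qquad p_{lh}=\frac{\varphi_hK_{lh}}{\varphi_l\kappa_l},\qquad \omega_l=\sum_hp_{lh}^2,$$

$$\bar\pi_l=\sum_hp_{lh}\pi_h,\qquad \bar\mu_l=\sum_hp_{lh}\mu_h,\qquad e_l=|\hat p_l-\hat\pi_l| .$$

Given the state effects, each $c_l^y$ is binomial with mean at least $cr$. By Chernoff's bound, with probability tending to one, all these counts are within a factor $1+O(\sqrt{\log m/r})$ of their means. Then, uniformly in $l$ and $M$,

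$$c_l\sim r\varphi_l,\qquad \alpha_l\sim r\varphi_l\kappa_l,\qquad |\hat\pi_l-\pi_l|\le C\sqrt{\log m/r},\qquad \hat p_l=\bar\pi_l+o(1). \tag{3}$$

Call a state a *corner state* if each of its coordinates is within $\log^3m$ of $1$ or $N$. There are $O(\log^{3d}m)$ such states. By the bounded density in (A2) and a union bound, with probability tending to one,

$$|\pi_l-\pi_h|\ge2m^{-1/20}\quad\text{for all distinct corner states.} \tag{4}$$

**Lemma 1** *Let the points of $Z\subset\mathbb R^d$ be at mutual distance at least $\rho\ge1$, and let $\rho\le\rho'\le2\rho$. For any $x\in\mathbb R^d$, at most $5^d$ points of $Z$ lie within distance $\rho'$ of $x$, and*
$$\sum_{z\in Z:\,|z-x|\ge\rho'}e^{-|z-x|^2}\le Ce^{-\rho'^2}.$$

*Proof.* Comparing volumes shows that at most $(4j+1)^d$ points lie within distance $j\rho'$ of $x$. The sum is therefore at most $\sum_{j\ge1}(4j+5)^de^{-j^2\rho'^2}\le Ce^{-\rho'^2}$. ∎

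## Appendix A.2. Uniform Convergence over All Metrics

**Lemma 2** *For every $M\in\mathbb S^d_+$ and every $h$, we have $\sum_lp_{lh}\le C\log m$.*

*Proof.* Cover $\mathbb R^d$ by $C$ cones with apex $z_h$ and angular diameter at most $60^\circ$. Assign each $l\ne h$ to a cone containing $z_l$, and order the states in each cone by distance from $z_h$. If $k$ precedes $l$, then $|z_l-z_k|\le|z_l-z_h|$, so $K_{lk}\ge K_{lh}$. The $j$th state in a cone therefore has $p_{lh}\le C/j$. Summing gives the result. ∎

We next discretise $\mathbb S_+^d$. Classify matrices by the signs, including zero, of
$$M[v]-M[v']-j/m,\qquad v,v'\in\mathcal X-\mathcal X,\quad j\in\mathbb Z,\quad |j|\le m^2.$$
These are $O(m^4)$ affine functions on a space of fixed dimension, so there are at most $m^C$ classes. Choose a representative $M'\in\mathbb S^d_+$ of each class, and mark its associated quantities with a prime.

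Let $M$ have representative $M'$. In any list of at most $2m$ differences, a difference $v_0$ minimising $M[\cdot]$ also minimises $M'[\cdot]$. For each $v$ in the list, the numbers $M[v]-M[v_0]$ and $M'[v]-M'[v_0]$ either differ by at most $1/m$ or both exceed $m$. The corresponding weights $(\varphi_h/\varphi_l)K_{lh}$, normalised over the list, thus change by $O(1/m)$ in $\ell^1$. Applying this to one row of $K$, and then to two rows together, gives

$$\sum_h|p_{lh}-p'_{lh}|\le C/m,\qquad\qquad \kappa'_k\le\kappa'_l\ \Longrightarrow\ \kappa_k\le(1+C/m)\kappa_l . \tag{5}$$

Define

$$\tilde\kappa_l=\max\{\kappa_k:\kappa_k'\le\kappa_l'\},\qquad s_l=\frac{r\tilde\kappa_l}{1+\tilde\kappa_l},\qquad s_{\max}=\max_ls_l,\qquad S_t=\{l:s_l>t\}.$$

The number $s_l$ measures how much state $l$ borrows from the others, and it is not random for fixed $M$. By (5), $\kappa_l\le\tilde\kappa_l\le(1+C/m)\kappa_l$. Since $s_l$ is a nondecreasing function of $\kappa'_l$, each $S_t$ is one of at most $m+1$ sets determined by $M'$. With $C_0=2\max\varphi/\min\varphi$, we also have

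$$s_l\le t\le r/2\quad\Longrightarrow\quad K_{lh}\le C_0t/r\ \text{ for all }h. \tag{6}$$

Put
$$a_l=\sum_y\frac{\bar\pi_l^y}{\pi_l^y}-1,\qquad \chi_l=\varphi_l\sum_y\frac{(\bar\pi_l^y-\pi_l^y)^2}{\pi_l^y}.$$
Expectations below are over the state effects, with $M$ held fixed.

**Lemma 3** *Let $f_l$ be any of $a_l$, $\chi_l$, $|\bar\pi_l-\pi_l|^2$ or $\varphi_l\sum_y\pi_l^y\log\bar\pi_l^y$. With probability tending to one, for all $M\in\mathbb S_+^d$ and all $t\ge0$,*
$$\Big|\sum_{l\in S_t}(f_l-\mathbb Ef_l)\Big|\le C\sqrt{|S_t|}\,\log m .$$

*Proof.* Each $f_l$ is uniformly Lipschitz in $(\pi_l,\bar\pi_l)$, because all entries are at least $\delta$. Fix $M'$ and a nonempty set $S$. Changing $\xi_h$ changes $\sum_Sf'_l$ by at most
$$\gamma_h=C\Big(\mathbf 1_{h\in S}+\sum_{l\in S}p'_{lh}\Big).$$
We have $\sum_h\gamma_h\le C|S|$, and $\max_h\gamma_h\le C\log m$ by Lemma 2. Hence $\sum_h\gamma_h^2\le C|S|\log m$.

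McDiarmid's inequality bounds the probability of a deviation $u$ by $2\exp(-2u^2/\sum_h\gamma_h^2)$. At $u=B\sqrt{|S|}\log m$ this is at most $2m^{-cB^2}$. For large $B$, a union bound covers all the $m^C(m+1)$ relevant pairs $(M',S)$. By (5), replacing $M'$ by $M$ changes the sum and its expectation by at most $C|S|/m$. ∎

From now on we work on the intersection of the events in (3), (4) and Lemma 3. The remaining argument is deterministic and applies to any sequence of outcomes in these events.

Since $p_{ll}=0$, the vectors $\bar\pi_l$ and $\pi_l$ are independent. Therefore

$$\mathbb E|\bar\pi_l-\pi_l|^2=\sigma^2+J_l,\qquad J_l:=\mathbb E|\bar\pi_l-\mu_l|^2=|\bar\mu_l-\mu_l|^2+\sigma^2\omega_l. \tag{7}$$

Combining (3), (7) and Lemma 3 gives, for all $M$ and $t$,

$$\sum_{l\in S_t}e_l^2\ge\tfrac12\sigma^2|S_t|-C\log^2m. \tag{8}$$

## Appendix A.3. Expansion of the Objective

Write
$$\Gamma(M)=\frac rm\big(F(M)-F_\infty\big)=\frac1m\sum_lg_l,$$
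where $g_l$ is $r$ times the contribution of state $l$ to $F(M)-F_\infty$.

**Lemma 4** *For all $M$ and $l$,*
$$g_l\le Cs_l-cs_l^2e_l^2. \tag{9}$$
*For fixed $T$, uniformly over $M$ and $l$ with $s_l\le T$,*
$$g_l=s_la_l-\tfrac12s_l^2\chi_l+o(1). \tag{10}$$

*Proof.* Set
$$u^y=\frac{c_l^y-1}{c_l-1},\qquad \beta=\frac{\alpha_l}{c_l-1+\alpha_l},\qquad \zeta^y=\beta\Big(\frac{\hat p_l^y}{u^y}-1\Big).$$
Then $g_l=r\sum_yc_l^y\log(1+\zeta^y)$, and $r\beta\sim s_l$ uniformly by (3). Substituting $c_l^y=(c_l-1)u^y+1$ gives the exact identity
$$\sum_yc_l^y\zeta^y=\beta\Big(\sum_y\frac{\hat p_l^y}{u^y}-1\Big).$$

The numbers $1+\zeta^y$ lie in a fixed compact subset of $(0,\infty)$, where $\log(1+\zeta)\le\zeta-c\zeta^2$. Hence
$$g_l\le Cr\beta-c(r\beta)^2|\hat p_l-u|^2.$$
Since $|u-\hat\pi_l|\le C/r$, we have $|\hat p_l-u|^2\ge e_l^2/2-C/r^2$. Together with $\beta^2\le r\beta$, this proves (9).

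If $s_l\le T$, then $\zeta^y=O(T/r)$. Expanding the logarithm to second order leaves an error $O(T^3/r)$ in $g_l$, and (3) gives (10). ∎

Let $\psi_l=\mathbb E[s_la_l-\frac12s_l^2\chi_l]$. Since $\mathbb E\chi_l\ge c$, we have $\psi_l\le Cs_l-cs_l^2\le C$. Independence of $\bar\pi_l$ and $\pi_l$ also gives

$$\psi_l=\theta_0(x_l)s_l-\tfrac12\big(\theta_1(x_l)+\theta_2(x_l)\omega_l\big)s_l^2+O\big((s_l+s_l^2)|\bar\mu_l-\mu_l|\big). \tag{11}$$

For $j=1,2$, write
$$s^j\mathbf 1_{s\le T}=\int_0^Tjt^{j-1}(\mathbf 1_{s>t}-\mathbf 1_{s>T})\,dt.$$
Then (10) and Lemma 3 yield, uniformly in $M$,

$$\sum_{l\notin S_T}g_l=\sum_{l\notin S_T}\psi_l+o(m). \tag{12}$$

On $S_T$, inequality (9) gives $g_l\le s_l(C-cTe_l^2)$. Moreover, by (8),
$$\sum_{l\in S_T}s_le_l^2=\int_0^{s_{\max}}\sum_{l\in S_{\max(t,T)}}e_l^2\,dt\ge\tfrac12\sigma^2\sum_{l\in S_T}s_l-Cs_{\max}\log^2m .$$
There is therefore a constant $T_0\ge1$ such that, for every fixed $T\ge T_0$ and uniformly in $M$,

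$$m\Gamma(M)\le\sum_{l\notin S_T}\psi_l-cT\sum_{l\in S_T}s_l+CTs_{\max}\log^2m+o(m). \tag{13}$$

## Appendix A.4. Excluding Concentration on a Few States

When $r$ is very large, the optimiser might profit from merging a few states whose class distributions happen to be close. The next lemma rules this out.

**Lemma 5** *If $\Gamma(M)\ge0$, then $s_{\max}\le m/\log^3m$.*

*Proof.* Suppose that $s_{\max}>m/\log^3m$. Then $r>m/\log^3m$ too, since $r>s_{\max}$.

Taking $T=T_0$ in (13) gives $\sum_ls_l\le Cs_{\max}\log^3m$. By (9) and $\Gamma(M)\ge0$, it follows that
$$\sum_ls_l^2e_l^2\le Cs_{\max}\log^3m.$$
Put $t=s_{\max}m^{-1/4}$ and $S=S_t$. Then $\sum_Se_l^2\le Cm^{-1/2}\log^6m$. Using (8), we obtain
$$|S|\le C\log^2m,\qquad e_l\le m^{-1/5}\quad(l\in S).$$

By (6), each embedded state outside $S$ is at distance at least $\sqrt{\log(r/(C_0t))}\ge1$ from all the others. Lemma 1 gives
$$\sum_{h\notin S}K_{lh}\le Ct/r\qquad(l\in S). \tag{14}$$
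For $l\in S$, it follows that $\kappa_l\le C\log^2m$, and hence that
$$\alpha_l\le Cs_l(1+\tilde\kappa_l)\le Cs_{\max}\log^2m.$$

Now use the symmetry of $K$ and the identity $\alpha_l(\hat\pi_l-\hat p_l)=\sum_hc_hK_{lh}(\hat\pi_l-\hat\pi_h)$. They give

$$\begin{aligned}
\tfrac12\sum_{l,h\in S}c_lc_hK_{lh}|\hat\pi_l-\hat\pi_h|^2
&=\sum_{l\in S}c_l\alpha_l\langle\hat\pi_l-\hat p_l,\hat\pi_l\rangle-\sum_{l\in S,\,h\notin S}c_lc_hK_{lh}\langle\hat\pi_l-\hat\pi_h,\hat\pi_l\rangle\\
&\le Cr|S|\big(s_{\max}m^{-1/5}\log^2m+t\big)\le rs_{\max}m^{-1/6}.
\end{aligned}\tag{15}$$

For a lower bound, choose $l$ with $s_l=s_{\max}$. Then $\sum_hK_{lh}\ge cs_{\max}/r$. By (14), some $h\in S$ satisfies
$$K_{lh}\ge\frac{cs_{\max}}{r\log^2m}>\frac{C_0t}r.$$
Let $v=b_l-b_h$. This pair has $\prod_i(N-|v_i|)$ translates inside $\mathcal X$, all with the same kernel weight. By (6), their endpoints all belong to $S$. Thus $N-|v_i|\le|S|\le\log^3m$ for each $i$, so $b_l$ and $b_h$ are corner states.

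Since $r>m/\log^3m$, (3) and (4) give $|\hat\pi_l-\hat\pi_h|\ge m^{-1/20}$. The left side of (15) is then at least $crs_{\max}m^{-1/10}/\log^2m$, a contradiction. ∎

Insert Lemma 5 into (13) and use $\psi_l\le C$. For fixed $T\ge T_0$, uniformly over $M$ with $\Gamma(M)\ge0$, we obtain

$$|S_T|\le\frac{Cm}{T^2},\qquad \Gamma(M)\le\frac1m\sum_{l\notin S_T}\psi_l+o(1). \tag{16}$$

## Appendix A.5. Proof of Theorem 1

Put $R^2=\log r+\sqrt{\log r}$, and define
$$V=\{v\in\mathbb Z^d\setminus\{0\}:M[v]<R^2\},\qquad w_v=re^{-M[v]},\qquad W=\sum_{v\in V}w_v .$$

**Lemma 6** *Suppose that a sequence $M=M_N$ satisfies*

*(L1) $N^2\lambda_{\min}(M)/\log r\to\infty$, and*

*(L2) $\min_{v\in\mathbb Z^d\setminus\{0\}}M[v]\ge\log r-O(1)$.*

*Then $|V|=O(1)$, the vectors of $V$ have length $o(N)$, and*
$$\Gamma(M)=\theta_0W-\tfrac12\theta_1W^2-\tfrac12\theta_2\sum_{v\in V}w_v^2+o(1). \tag{17}$$

*Proof.* By (L2), we may apply Lemma 1 to $M^{1/2}\mathbb Z^d$. This gives $|V|=O(1)$, $W=O(1)$ and
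$$\sum_{v\notin V\cup\{0\}}w_v\le Ce^{-\sqrt{\log r}}=o(1).$$
In particular, $s_{\max}=O(1)$.

By (L1), every $v\in V$ has length $o(N)$. Hence $b_l+V\subset\mathcal X$ for all but $o(m)$ states. Uniformly over these states, continuity of $\varphi$ and $\mu$ gives
$$s_l=W+o(1),\qquad s_l^2\omega_l=\sum_{v\in V}w_v^2+o(1),\qquad s_l|\bar\mu_l-\mu_l|=o(1). \tag{18}$$
The remaining states have $|\psi_l|=O(1)$. Apply (11) and (12) with a fixed $T\ge s_{\max}$. Convergence of the Riemann sums of the functions $\theta_j$ gives (17). ∎

**Step 1: a lower bound.** Take $M=\log(r/w)Q$ with $Q\in\mathcal Q_d$. For large $N$, this matrix belongs to $\mathcal M$, and $V$ is the set of minimal vectors of $Q$. Each has $w_v=w$, so Lemma 6 gives $\Gamma(M)\to\Phi(\tau)$.

Call a sequence $M=M_N\in\mathcal M$ *competitive* if $\Gamma(M)\ge\Phi(\tau)-o(1)$. Steps 2–4 concern an arbitrary competitive sequence, to which (16) applies.

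**Step 2: short integer vectors are stretched.** By (16), there is a fixed $T_1$ with $|S_{T_1}|<2^{-d}m$. If $v$ is an integer vector with $0<|v|_\infty\le N/2$, then $b_l+v\in\mathcal X$ for at least $2^{-d}m$ states. One of them lies outside $S_{T_1}$, so (6) gives
$$M[v]\ge\log r-\log(C_0T_1)\qquad(0<|v|_\infty\le N/2). \tag{19}$$
Under (L1), all longer vectors have $M[v]\ge\log r$. Thus (L1) implies (L2), and it suffices to prove (L1).

**Step 3(i): proof of (L1) under the trace bound.** Let $\lambda_i$ be the eigenvalues of $M$. Consider the centred ellipsoid with axes along the eigenvectors and semi-axes
$$\rho_i=\min\Big\{N/2,\ \sqrt{\log r/(2\lambda_i)}\Big\},$$
where $\rho_i=N/2$ if $\lambda_i=0$. Its points satisfy $|x|\le N/2$ and $M[x]\le\frac12\log r$. By (19), it contains no nonzero integer vector. Minkowski's convex body theorem bounds its volume by $2^d$, so $\prod_i\rho_i\le C$.

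The trace bound gives $\rho_i\ge N^{-1/d}/\sqrt2$ for every $i$. Consequently each $\rho_i\le CN^{1-1/d}<N/2$. It follows that $\lambda_i\ge cN^{2/d-2}\log r$, which proves (L1).

**Step 3(ii): proof of (L1) without a constraint.** The idea is that a nearly flat embedding leaves too many states with room for an additional neighbour.

Since $\mu$ and $\varphi$ are constant, (11) reads
$$\psi_l=\theta_0s_l-\tfrac12(\theta_1+\theta_2\omega_l)s_l^2.$$
Fix $T\ge T_0$, and call $l$ *light* if $s_l\le T$. By (6), an embedded light state is at distance at least $\rho=\sqrt{\log(r/(C_0T))}$ from all the others. Note that $\rho\le R$ and $R/\rho\to1$.

Call $h\ne l$ a *contact* of $l$ if $|z_h-z_l|<R$, and put
$$\eta_l=r\sum_{h:\,|z_h-z_l|\ge R}K_{lh}.$$
Apply Lemma 1 to the embedded light states, taking $x=z_h$ for each $h$ in turn. This gives
$$\sum_{l\text{ light}}\eta_l\le Cme^{-\sqrt{\log r}}=o(m).$$

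Suppose that a light state has at most $k$ contacts, where $k\ge1$. Since $s_lp_{lh}\le2rK_{lh}$, the sum of $s_lp_{lh}$ over its contacts is at least $s_l-2\eta_l$. By Cauchy–Schwarz,
$$s_l^2\omega_l\ge(s_l-2\eta_l)_+^2/k\ge s_l^2/k-4T\eta_l.$$
Maximising the resulting quadratic in $s_l$ yields
$$\psi_l\le\Phi(k)+2T\theta_2\eta_l. \tag{20}$$

Call a state *regular* if it and all its contacts are light. By Lemma 1, each state is a contact of at most $5^d$ light states. By (16), at most $Cm/T^2$ states are therefore not regular.

The contact vectors $(z_h-z_l)/\sqrt{\log r}$ of a regular state have length $1+o(1)$ and mutual distances at least $1-o(1)$. For large $N$, this has two consequences.

(a) A regular state has at most $\tau$ contacts. Otherwise, a subsequential limit of $\tau+1$ contact vectors would contradict (K2).

(b) A regular state has at most $\tau-1$ contacts if, for some unit vector $u$, all its contact vectors have inner product at least $-1/2$ with $u$. Otherwise, we could pass to a limit of $\tau$ contact vectors and of $u$, and adjoin $-u$, again contradicting (K2).

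Suppose now that (L1) fails. Along a subsequence, $\lambda_{\min}\le B^2\log r/N^2$ for some fixed $B\ge1$. Let $u$ be a unit eigenvector for $\lambda_{\min}$, and let $b^\star$ be a vertex of the box minimising $\langle\cdot,u\rangle$. At least $\nu m$ states satisfy $|b_l-b^\star|\le N/(2B)$, where $\nu=(2B\sqrt d)^{-d}$. For each of them and every $h$,
$$\langle z_h-z_l,u\rangle=\sqrt{\lambda_{\min}}\,\langle b_h-b_l,u\rangle\ge-\tfrac12\sqrt{\log r}.$$
Thus (b) applies to those that are regular.

Use (20) for the regular states and $\psi_l\le C$ for the other light states. Then (16) gives
$$\Gamma(M)\le\Phi(\tau)-\nu\big(\Phi(\tau)-\Phi(\tau-1)\big)+C/T^2+o(1).$$
Neither $\nu$ nor $C$ depends on $T$. Choosing $T$ large contradicts competitiveness, so (L1) holds.

**Step 4: identifying the matrix.** Lemma 6 now applies. Starting from any subsequence, pass to a further one on which $k=|V|$ and $j=\dim\operatorname{span}V$ are constant. Competitiveness and (17) exclude $k=0$. Completing squares in (17) gives

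$$\Gamma(M)=\Phi(k)-\frac12\Big(\theta_1+\frac{\theta_2}k\Big)\Big(W-\frac{k\theta_0}{k\theta_1+\theta_2}\Big)^2-\frac{\theta_2}2\sum_{v\in V}\Big(w_v-\frac Wk\Big)^2+o(1). \tag{21}$$

Since $\Phi$ is strictly increasing, we must have $k\ge\tau$.

Equip the rank-$j$ lattice $\mathbb Z^d\cap\operatorname{span}V$ with the form $M/\log r$. By (L2), its minimum is $1+o(1)$. It contains $j$ independent vectors of length $1+o(1)$, so its covolume is bounded. By (K3), along a further subsequence its Gram matrices in suitable bases converge to a positive definite form $Q$.

The coordinates of the vectors of $V$ in these bases are bounded, so we may take them to be constant. The form $Q$ then has minimum 1, and these $k$ vectors are minimal for it. Hence $\tau_d\le k\le\tau_j$. Adjoining an orthogonal copy of $\mathbb Z$ shows that $\tau_{i+1}\ge\tau_i+2$ for every $i$. It follows that $j=d$ and $k=\tau$.

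After one fixed change of basis, we may assume that $Q\in\mathcal Q_d$. We thus have matrices $U\in GL_d(\mathbb Z)$ for which $U^{-1}V$ is exactly the set of minimal vectors of $Q$.

With $k=\tau$, equation (21) forces $\Gamma(M)\to\Phi(\tau)$ and $w_v\to w$ for all $v\in V$. The latter says that
$$\big(U^\top MU-\log(r/w)Q\big)[v]\to0\quad\text{for every minimal vector }v\text{ of }Q.$$
By (K1), $Q$ is perfect, so the matrix in parentheses tends to zero.

The starting subsequence was arbitrary. The errors in (1) and (2) therefore tend to zero along every competitive sequence. Moreover, $V$ eventually spans $\mathbb R^d$ and is contained in $\mathcal X-\mathcal X$.

**Step 5: existence and uniformity.** Since $F\le0$ is continuous, the set
$$\{M\in\mathcal M:\Gamma(M)\ge\textstyle\sup_{\mathcal M}\Gamma-1/N\}$$
is nonempty and closed. By Step 1, every sequence selected from these sets is competitive. For large $N$, each member therefore satisfies $M[v]<R^2$ on some basis of $\mathbb R^d$ drawn from the finite set $\mathcal X-\mathcal X$. The set is thus bounded, and $F$ attains its maximum.

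The argument applies to every sequence of maximisers and every sequence of outcomes in the events fixed in Appendix A.2. The suprema of the errors in (1) and (2) over these choices consequently tend to zero, which supplies $\epsilon_N$. ∎

## Appendix A.6. Proof of Theorem 2

By (3), (7) and Lemma 3 with $t=0$, uniformly in $M$,
$$\operatorname{Err}(M)=\sigma^2+\frac1m\sum_lJ_l+o(1). \tag{22}$$
The numbers $J_l$ are nonnegative and bounded.

At $\hat M$, Step 4 and (18) show that $\omega_l=1/\tau+o(1)$ and $|\bar\mu_l-\mu_l|=o(1)$ for all but $o(m)$ states. Hence $\operatorname{Err}(\hat M)\to\sigma^2(1+1/\tau)$.

For SNCA, combine (3), Lemma 3 and the independence of $\pi_l$ and $\bar\pi_l$. Uniformly in $M$,
$$\frac{F_S(M)}n=\frac1m\sum_l\varphi_l\sum_y\mu_l^y\log\mu_l^y-\frac1m\sum_l\varphi_l\,\mathbb E\,D_{\rm KL}(\mu_l\|\bar\pi_l)+o(1).$$
The first term does not depend on $M$. All entries of $\mu_l$ and $\bar\pi_l$ are at least $\delta$, so
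$$cJ_l\le\mathbb E\,D_{\rm KL}(\mu_l\|\bar\pi_l)\le CJ_l.$$

Consider $M=I/N$, which belongs to $\mathcal M$. Here $\kappa_l\ge cN^{d/2}$, so $\omega_l\le\max_hp_{lh}\to0$. The total weight $p_{lh}$ on states with $|b_h-b_l|>N^{3/4}$ is at most $Cme^{-\sqrt N}$. Uniform continuity of $\mu$ then gives $\max_lJ_l\to0$.

Comparing $F_S(\tilde M)$ with $F_S(I/N)$ now shows that $m^{-1}\sum_lJ_l\to0$ at $\tilde M$. Equation (22) gives the remaining two limits. ∎
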